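# Dimension-free validation of black-box characteristic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many evaluations are needed to find out whether a black-box function on $\mathbb R^d$ is close to a characteristic function. Closeness is measured in the weighted $L_2$ distance behind the Gaussian Maximum-Mean-Discrepancy metric. With independent frequencies, the minimal training loss of a generative model is zero for every input. We construct dependent frequencies with the same Gaussian margins, for which the root of the minimal training loss estimates the distance from $m$ evaluations with error $m^{-1/4}$, up to logarithmic factors. The bound is independent of the dimension and needs no smoothness, moment or complexity assumption. No procedure with non-adaptive evaluations achieves a better exponent.

KEYWORDS: Characteristic function, Bochner's theorem, generative modeling, property testing

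## 1 Introduction

Many multivariate models are specified through a characteristic function. Brück [4] showed how to simulate from such a model when the function can only be evaluated pointwise: a generative neural network is trained to match it at random frequencies. The method and its guarantees take for granted that the black box contains a characteristic function. This can fail when the function comes from a numerical approximation, from a calibration, or from a formula whose admissible parameters are unknown. It is therefore natural to ask whether the premise can be checked with the same black-box access, and whether a small training loss is evidence for it.

The obvious approaches do not answer this question. Fourier inversion on a grid needs exponentially many evaluations in the dimension. Uniform bounds for random Fourier features [17] grow with the dimension and with the diameter of the support, and the bound in [4] involves the entropy of the model class. Bochner's theorem suggests checking finite matrices for positive semidefiniteness. Giraud and Peschanski [7] studied this numerically and saw detection rates stall in dimension two. Positive semidefiniteness of a bounded matrix can be tested on small submatrices [2], but this concerns the distance to all positive semidefinite matrices, which need not be translation invariant. Dimension-free tests are known for other properties, such as Fourier sparsity on the Boolean cube [8], and linearity [6] and low-dimensional structure [5] under the Gaussian measure. We are not aware of such a result for characteristic functions.

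We keep the loss function of [4] and change only the dependence between its frequencies. They become signed sums from a small common pool of Gaussian vectors, and so satisfy many additive relations which a characteristic function has to respect.

**Contribution:** We estimate the distance of an arbitrary black box to the set of characteristic functions to accuracy $\epsilon$ from $\epsilon^{-4}$ evaluations, up to logarithmic factors and in every dimension. We prove that the exponent $4$ is optimal among non-adaptive procedures. In comparison, Bochner matrices drawn at the scale of the kernel can need $\exp(c\epsilon^{-1/3})$ points already in dimension two.

One application concerns symmetric stable laws. For a norm $\|\cdot\|_*$, the function $\exp(-\|w\|_*)$ can be a characteristic function on every hyperplane without being one on $\mathbb R^d$ [20]. Our result limits this phenomenon: a function whose $n$-dimensional sections are characteristic functions is within $n^{-1/2}$ of a characteristic function, up to logarithmic factors, however large $d$ is.

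Section 2 constructs the estimator and Section 3 states its guarantees. Section 4 contains the lower bounds and Section 5 discusses open questions. The longer proofs are in Appendices A–C.

## 2 Construction of the estimator

Throughout, the black box is a Borel function $f:\mathbb R^d\to\mathbb C$ with $|f|\le1$. We write $\Phi_P$ for the characteristic function of a probability measure $P$ on $\mathbb R^d$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

### 2.1 The distance to the set of characteristic functions

Let $W\sim\gamma:=\mathcal N(0,I_d)$ and let $\|\cdot\|$ be the norm of $L_2(\gamma)$. For the Gaussian kernel $\exp(-|x-x'|^2/2)$, the Maximum-Mean-Discrepancy (MMD) of $P$ and $P'$ equals $\|\Phi_P-\Phi_{P'}\|$. Other bandwidths reduce to this one by scaling. Our target is
$$D(f):=\inf_P\|f-\Phi_P\|.$$
Given frequencies $W_1,\dots,W_m$, its empirical counterpart is
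$$\widehat D_m(f):=\inf_P\Big(\frac1m\sum_{l=1}^m|f(W_l)-\Phi_P(W_l)|^2\Big)^{1/2}.\tag{1}$$
The average in (1) is the loss of [4], up to an additive constant and the Monte Carlo approximation of $\Phi_P$. Every $P$ is a weak limit of laws generated by ReLU networks [4, Section 3]. Thus $\widehat D_m(f)^2$ is the smallest training loss over networks of all sizes.

**Proposition 2.1.** *If $W_1,\dots,W_m$ are independent copies of $W$, then almost surely $\widehat D_m(f)=0$ for every $f$.*

*Proof.* Almost surely the $W_l$ satisfy no nontrivial integer relation. By Kronecker's theorem, the vectors $(e^{ix^\intercal W_l})_{l\le m}$, $x\in\mathbb R^d$, are dense in the $m$-dimensional torus. Their convex hull is therefore dense in the closed polydisc. ∎

### 2.2 Construction of the frequencies

Let $m\ge4$, let $k$ be the largest power of two with $k\le\sqrt m$, and put $N:=4k$. Let $\mathcal V_n$ be the set of vectors in $\{-1,0,1\}^N$ with exactly $n$ nonzero entries.

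**Algorithm 1.**

1. Simulate a $d\times N$ matrix $G$ with independent columns $G_1,\dots,G_N\sim\gamma$.
2. Independently, simulate i.i.d. vectors $v_1,\dots,v_m$, uniform on $\mathcal V_k$.
3. Evaluate $f$ at $W_l:=Gv_l/\sqrt k$ for $1\le l\le m$.
4. Return $\widehat D_m(f)$ from (1).

Each $W_l$ has law $\gamma$, so the loss of a fixed $P$ has the same expectation as before.

**Remark 1.** By Kronecker's theorem again, $\sqrt m\,\widehat D_m(f)$ is the Euclidean distance of $(f(W_l))_l$ to the convex hull of the vectors $(e^{iy^\intercal v_l})_l$, $y\in[0,2\pi]^N$. Hence Step 4 is a convex problem in which $d$ does not appear.

**Remark 2.** The zero entries of the $v_l$ are essential. For $v_l\in\{-1,1\}^N$, adding $\pi$ to one coordinate of $y$ changes the sign of every $e^{iy^\intercal v_l}$, so the invalid input $-\Phi_P$ would have loss zero. For the same reason $k$ must be even.

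## 3 Theoretical guarantees

One cannot analyze (1) by showing that the training loss converges uniformly in $P$. For $d>N$ it depends only on a projection of $P$, so a measure that fits the evaluations may be far from $f$. Nevertheless, the minimal *value* of the loss is accurate.

**Theorem 3.1.** *For all $d\ge1$, $m\ge4$ and all Borel functions $f$ with $|f|\le1$, Algorithm 1 satisfies*
$$\mathbb E\big|\widehat D_m(f)-D(f)\big|\le C(\log m)^Cm^{-1/4}.$$

Clearly $\widehat D_m(f)=0$ if $f$ is a characteristic function. Moreover, every trained network gives an upper bound on $\widehat D_m(f)$. A small training loss on these frequencies therefore shows, with high probability, that $f$ is close to a characteristic function. This holds whatever the size of the network, and whether or not the optimizer has converged.

**Corollary 3.2.** *Let $n\ge8$. If the restriction of $f$ to every linear subspace of dimension at most $n$ is a characteristic function, then $D(f)\le C(\log n)^Cn^{-1/2}$.*

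*Proof.* Take $m=k^2$, where $k$ is the largest power of two with $4k\le n$. All frequencies lie in the range of $G$, so $\widehat D_m(f)=0$. ∎

The proof of Theorem 3.1 shows that a test function cannot correlate much better with a character $e^{iy^\intercal v}$ of the design than with a character $e^{ix^\intercal w}$ of $\mathbb R^d$. First, a linearity test confines the relevant $y$ to at most $N$ regions. Then, within each region, a Hermite expansion converts $y$ into a point $x$.

## 4 Lower bounds

A procedure is called *non-adaptive* if it draws $m$ points from an arbitrary joint distribution which does not depend on $f$, evaluates $f$ there, and returns a possibly randomized estimate $\widetilde D$.

**Theorem 4.1.** *Let $m$ be sufficiently large and $d\ge d_0(m)$. For every non-adaptive procedure there is a continuous even function $f:\mathbb R^d\to[-1,1]$ with*
$$\mathbb E\big|\widetilde D-D(f)\big|\ge c\,(\log m)^{-3/2}m^{-1/4}.$$

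The classical alternative is to draw independent $U_1,\dots,U_n\sim\mathcal N(0,I_d/2)$, whose differences have law $\gamma$, and to inspect the Bochner matrix $(f(U_a-U_b))_{a,b\le n}$. This is exponentially less efficient.

**Proposition 4.2.** *Let $d=2$ and let $n$ be sufficiently large. There is a continuous $f$ with $f(0)=1$, $|f|\le1$ and $D(f)\ge c(\log n)^{-3}$ whose Bochner matrix is positive semidefinite with probability at least $1-1/n$.*

## 5 Conclusion and Discussion

### 5.1 Conclusion

Whether a black box is close to a characteristic function can be decided from a number of evaluations that depends only on the accuracy. The minimal training loss carries no information under independent frequencies. Under the frequencies of Algorithm 1, it attains the optimal non-adaptive rate up to logarithmic factors.

### 5.2 Discussion

Our results count evaluations. We do not give a polynomial-time method for Step 4, and the constants in the proof are far too large to guide the choice of $m$ in practice. We also do not know whether adaptive evaluations improve the exponent. Finally, the proof uses Gaussian frequencies throughout. The Laplace kernel and the mixtures of Gaussian kernels used in the experiments of [4] remain open.

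---

# SUPPLEMENTARY MATERIAL

## A Proof of Theorem 3.1

Write $a\lesssim b$ for $a\le C(\log N)^Cb$, and $\|Y\|_q$ for the $L_q$ norm of a random variable. A subscript on $\mathbb E$ indicates the only variable that is averaged. For $g\in L_2(\gamma)$, $x\in\mathbb R^d$, $y\in\mathbb R^N$ and $v$ uniform on $\mathcal V_k$, put
$$\hat g(x):=\mathbb E\big[g(W)e^{ix^\intercal W}\big],\qquad \lambda(g):=\sup_x\Re\hat g(x),\qquad V_g(y):=\mathbb E_v\big[g(Gv/\sqrt k)e^{iy^\intercal v}\big].$$
The Riemann–Lebesgue lemma gives $\lambda(g)\ge0$. The theorem rests on the following lemma, which is proved in Sections A.1–A.5.

**Lemma 1.** *If $\|g\|\le1$, then $\mathbb E\big(\sup_y\Re V_g(y)-\lambda(g)\big)_+\lesssim N^{-1/2}$.*

*Proof of Theorem 3.1.* Let $\gamma_m$ be the empirical measure of the $W_l$. Given $v_1,v_2$, the vectors $W_1,W_2$ are jointly Gaussian with correlation $\rho=v_1^\intercal v_2/k$. Since $\rho$ is symmetric and $\mathbb E\rho^2=1/N$, we have $0\le\mathbb E\rho^r\le1/N$ for $r\ge1$. Expanding $F\in L_2(\gamma)$ in Hermite polynomials gives
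$$\mathbb E|\gamma_m(F)-\gamma(F)|\le(1/m+1/N)^{1/2}\|F\|\le m^{-1/4}\|F\|.\tag{2}$$

Write $D=D(f)$ and $\widehat D=\widehat D_m(f)$. For $h=f-\Phi_P$ we have $|h|\le2$. Applying (2) to $|h|^2$ and using $|\sqrt a-\sqrt b|\le|a-b|/\sqrt b$ yields $\mathbb E(\widehat D-\|h\|)_+\le2m^{-1/4}$. Hence $\mathbb E(\widehat D-D)_+\le2m^{-1/4}$.

For the converse assume $D>0$. Let $\phi$ be the projection of $f$ onto the $L_2(\gamma)$-closure of the convex set of characteristic functions, and put $g:=\overline{(f-\phi)}/D$. Then $\|g\|=1$ and $|g|\le2/D$. The projection inequality gives $\lambda(g)\le\Re\gamma(g\phi)$, so
$$\Re\gamma(gf)\ge D+\lambda(g).$$

Let $V_m(y):=m^{-1}\sum_lg(W_l)e^{iy^\intercal v_l}$. Rounding $y$ to a grid of $m^{2N}$ points in $[0,2\pi]^N$ changes each $e^{iy^\intercal v}$ by at most $\pi/m$. Given $G$, symmetrization and the sub-Gaussian maximal inequality on this grid apply, and after averaging over $G$ they yield
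$$\mathbb E\sup_y|V_m(y)-V_g(y)|\le C\sqrt{N\log m/m}.\tag{3}$$

Every $P$ satisfies $\Re\gamma_m(g\Phi_P)\le\sup_y\Re V_m(y)$. By Cauchy–Schwarz, $\widehat D\,\gamma_m(|g|^2)^{1/2}\ge D-\mathcal E$, where
$$\mathcal E:=|\gamma_m(gf)-\gamma(gf)|+\sup_y|V_m(y)-V_g(y)|+\big(\sup_y\Re V_g(y)-\lambda(g)\big)_+.$$
Therefore $(D-\widehat D)_+\le\mathcal E+D\,|\gamma_m(|g|^2)-1|$. By (2), the last term has expectation at most $2m^{-1/4}$. By (2), (3) and Lemma 1, $\mathbb E\mathcal E\lesssim m^{-1/4}$. ∎

### A.1 Preliminaries

In proving Lemma 1 we may assume that $N$ is large. Let $p$ be the smallest power of two with $p\ge2\cdot10^6\log N$, and put $L:=20p^3$.

For a multilinear form $T$ on real Euclidean spaces, $\|T\|_F$ is its Frobenius norm and $\|T\|_{op}$ is the supremum of $|T|$ over unit vectors. Define the Hermite tensors by $e^{\xi^\intercal w-|\xi|^2/2}=\sum_r\xi^{\otimes r}[H_r(w)]/r!$. Every $g\in L_2(\gamma)$ has an expansion $g=\sum_rM_r[H_r]/r!$ with symmetric complex-valued $r$-linear forms $M_r$, and
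$$\|g\|^2=\sum_r\frac{\|M_r\|_F^2}{r!},\qquad\|\nabla g\|^2=\sum_r\frac{r\|M_r\|_F^2}{r!},\qquad\hat g(x)=e^{-|x|^2/2}\sum_r\frac{i^r}{r!}M_r[x^{\otimes r}].\tag{4}$$
The operator $O_sg(w):=\mathbb E\,g(\sqrt{1-s}\,w+\sqrt s\,W)$ multiplies the term of degree $r$ by $(1-s)^{r/2}$.

Factorizing the generating function gives, for $v\in\mathcal V_k$,
$$g(Gv/\sqrt k)=\sum_{\alpha\in\mathbb N_0^N}v^\alpha g_\alpha,\qquad g_\alpha:=\frac{k^{-r/2}}{\alpha!}M_r\Big[\bigotimes_jH_{\alpha_j}(G_j)\Big],\quad r=|\alpha|.\tag{5}$$
The random variables $g_\alpha$ are orthogonal, with
$$\mathbb E|g_\alpha|^2=\frac{\|M_r\|_F^2}{r!}\cdot\frac{r!}{\alpha!\,k^r}.\tag{6}$$

For the modulation $g^x(w):=g(w)e^{ix^\intercal w}$, and because $k$ is even,
$$\lambda(g^x)=\lambda(g),\qquad V_g(y)=V_{g^x}(y-G^\intercal x/\sqrt k),\qquad V_g(y+\pi\mathbf 1)=V_g(y).\tag{7}$$

We use three standard facts about standard Gaussian variables, where $q\ge2$.

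- **(G1)** A vector-valued polynomial $F$ of degree at most two satisfies $\||F|\|_q\le q\||F|\|_2$ [10, Chapter 5].
- **(G2)** A Lipschitz function satisfies $\|F-\mathbb EF\|_q\le C\sqrt q\,\mathrm{Lip}(F)$ [19, Chapter 5].
- **(G3)** Let $\Gamma$ be a standard Gaussian $d\times b$ matrix, let $K\subset\mathbb R^d$ be bounded, and put $\omega:=\mathbb E\sup_{u\in K}|W^\intercal u|$. Then, by [9] and [19, Theorem 9.1.1] respectively,
$$\mathbb E\sup_{u\in K}|\Gamma^\intercal u|\le\sqrt b\sup_{u\in K}|u|+\omega,\qquad\mathbb E\sup_{u\in K}\big||\Gamma^\intercal u|-\sqrt b\,|u|\big|\le C\omega.$$

### A.2 Functions without low-degree structure

The first lemma is a Gaussian analogue of the linearity test of [3]. Related dimension-free tests for quantum states are studied in [21].

**Lemma 2.** *Let $U,U'\sim\gamma$ be independent and $|z|,|z'|\le1$. If*
$$\big\|\mathbb E[z(U)z'(U')\mid U+U']\big\|_2>1-10^{-6},$$
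*then $|\hat z(x)|\ge1/10$ for some $x$.*

*Proof.* Put $\eta=10^{-6}$ and $\delta=1/200$. The conditional expectation is symmetric in $(U,U')$ and lies within $\sqrt{2\eta}$ of $z\otimes z'$. Hence
$$2\|z\|^2\|z'\|^2-2|\langle z,z'\rangle|^2=\|z\otimes z'-z'\otimes z\|^2\le8\eta.$$
Thus $|\langle z,z'\rangle|^2\ge1-6\eta$, and $z'$ is within $\sqrt{12\eta}$ of a unimodular multiple of $z$. It follows that
$$\|z\|\ge1-\delta,\qquad\|z\otimes z-H\|\le\delta\quad\text{for some function $H$ of $u+u'$.}$$
These properties also hold for every $z^x$, and the next two inequalities use nothing else about $z$ except $|z|\le1$.

Let $H^{(r)}$ be the part of $H$ of degree $r$. For $s\le1/2$, both $(O_s\otimes O_s)H$ and $(O_{2s}\otimes\mathrm{id})H$ have squared norm $\sum_r(1-s)^r\|H^{(r)}\|^2$. Therefore
$$\|O_sz\|^2\ge\|O_{2s}z\|-3\delta.\tag{8}$$

Now suppose that $\psi:=O_sz$ satisfies $\|\psi\|^2\ge1/2$. The operator $\nabla_u-\nabla_{u'}$ annihilates $(O_s\otimes O_s)H$, and $2r(1-s)^r\le1/s$. So (4) gives $\|\nabla\psi\otimes\psi-\psi\otimes\nabla\psi\|\le\delta/\sqrt s$. Pairing the second variable with $\psi/\|\psi\|^2$ yields
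$$\|\nabla\psi-\mu\psi\|\le2\delta\|\psi\|/\sqrt s,\qquad\mu:=\mathbb E[\bar\psi\nabla\psi]/\|\psi\|^2.$$
By integration by parts, $\Re\mu=\mathbb E[U|\psi(U)|^2]/(2\|\psi\|^2)$. Since $|\psi|^2\in[0,1]$ has standard deviation at most $1/2$, we get $|\Re\mu|\le1/2$. For $x=-\Im\mu$ this shows $\|\nabla\psi^x\|\le(1/2+2\delta/\sqrt s)\|\psi\|$.

Moreover $\|\psi^x-O_t\psi^x\|\le\sqrt t\,\|\nabla\psi^x\|$ and $\langle z^x,\psi^x\rangle\ge\|\psi\|^2$. Using $\|O_tz^x\|\|\psi\|\ge|\langle z^x,O_t\psi^x\rangle|$, we obtain
$$\|O_tz^x\|\ge0.7-\sqrt t\,\big(1/2+2\delta/\sqrt s\big),\qquad0\le t\le1.\tag{9}$$

If $s\le1/100$, then (9) gives $\|O_{4s}z^x\|\ge0.58$, and (8) gives $\|O_{2s}z^x\|^2\ge1/2$. So $s$ can be doubled at the price of a modulation. The hypothesis $\|O_sz\|^2\ge1/2$ holds for small $s>0$, so we eventually reach some $s>1/100$. Then (9) with $t=1$ gives $|\hat z(x)|\ge0.2-20\delta=1/10$ for some $x$. ∎

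The next proof replaces empirical measures by $\gamma$ one at a time, in the spirit of sampling estimates for cut norms [1, 15].

**Lemma 3.** *Let $\|g\|\le1$. Suppose that, for every $x$, the projection of $g^x$ onto the polynomials of degree at most $p^2$ has norm at most $N^{-1/2}$. Then $\mathbb E\sup_y|V_g(y)|\lesssim N^{-1/2}$.*

*Proof.* For probability measures $\mu_1,\dots,\mu_p$ define
$$\Lambda(\mu_1,\dots,\mu_p):=\sup_{|z_j|\le1}\Big|\int g\Big(\frac{u_1+\dots+u_p}{\sqrt p}\Big)\prod_jz_j(u_j)\,\mu_j(\mathrm du_j)\Big|.$$
Condition on the support of $v$ and split it into blocks $B_1,\dots,B_p$ of size $b=k/p$. Let $\mu_j$ be the law of $b^{-1/2}\sum_{a\in B_j}v_aG_a$ given $G$. It suffices to bound $\mathbb E\Lambda(\mu_1,\dots,\mu_p)$.

Since $b$ is a power of two, there is a Hadamard matrix $(h_{la})$ of order $b$. For each sign vector $\sigma$, the $b$ vectors $b^{-1/2}\sum_ah_{la}\sigma_aG_a$ are i.i.d. with law $\gamma$. The measure $\mu_j$ is the average over $\sigma$ of their empirical measures.

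Fix all arguments of $\Lambda$ except the $j$th. Then
$$\Lambda=\sup_{\zeta\in\mathcal A}\int|\langle F(u),\zeta\rangle|\,\mu_j(\mathrm du),$$
where $F(u)$ is the section of $g$ at $u_j=u$ in the $L_2$ space of the other variables, and $\mathcal A$ lies in the unit ball of that space. Write $|a|=\frac14\int_0^{2\pi}|\Re(e^{i\theta}a)|\,\mathrm d\theta$, and apply symmetrization and the contraction principle [11, Theorem 4.12] for each $\sigma$. This shows that replacing $\mu_j$ by $\gamma$ lowers $\mathbb E\Lambda$ by at most $C(\mathbb E\|F(W)\|^2/b)^{1/2}\le Cb^{-1/2}$. Hence
$$\mathbb E\sup_y|V_g(y)|\le\Lambda(\gamma,\dots,\gamma)+Cp^{3/2}k^{-1/2}.$$

It remains to bound the integral defining $\Lambda(\gamma,\dots,\gamma)$ for given $z_1,\dots,z_p$. Suppose first that at least $p/2$ of them satisfy $|\hat z_j|<1/10$ everywhere. Form $p/2$ pairs, each containing one such function, and condition on the sums within the pairs. By Lemma 2, the integral has modulus at most $(1-10^{-6})^{p/2}\le1/N$.

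Otherwise, after reordering, $z_j=a_je_j+\xi_j$ for $j\le p/2$, where $e_j$ is a character, $|a_j|\le1$ and $\|\xi_j\|^2\le0.99$. Write
$$\prod_jz_j=\sum_{j\le p/2}\Big(\prod_{l<j}\xi_l\Big)a_je_j\prod_{l>j}z_l+\prod_{l\le p/2}\xi_l\prod_{l>p/2}z_l.$$
The last term has norm at most $0.99^{p/4}\le1/N$. In the $j$th term write $e_j(u)=e^{ix^\intercal u/\sqrt p}$. The integrand is then $g^x(\sum_lu_l/\sqrt p)$ times a function of norm at most one that does not depend on $u_j$. Its integral has modulus at most
$$\|O_{1/p}\,g^x\|\le N^{-1/2}+(1-1/p)^{p^2/2}\le2N^{-1/2}.$$
Summing over $j$ completes the proof. ∎

### A.3 Gaussian sketches of tensors

For $B\subset\{1,\dots,N\}$, let $G_B$ be the corresponding submatrix of $G$. For a symmetric $r$-linear form $M$ and $S=\{a_1,\dots,a_r\}$, abbreviate $M(S):=M[G_{a_1},\dots,G_{a_r}]$. Put $\kappa:=L^{3/2}/\sqrt N$ and $\|T\|_\diamond:=\|T\|_{op}+\kappa\|T\|_F$.

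**Lemma 4.** *Let $n\in\{k,N\}$, $|J|\le n$ and $1\le r\le L$.*

1. *Let $B_1,\dots,B_r\subset J$ be disjoint, and let $T'$ arise from a deterministic form $T$ by composing its $l$th argument with $G_{B_l}$ for $l\le r$. For $\bullet\in\{F,\diamond\}$,*
$$\big\|\|T'\|_\bullet\big\|_{2p}\le e^4(n/r)^{r/2}\|T\|_\bullet.$$
2. *For every symmetric $r$-linear form $M$,*
$$\Big\|\Big(\sum_{S\subset J,\,|S|=r}|M(S)|^2\Big)^{1/2}\Big\|_{2p}\le e^4n^{r/2}\|M\|_F/\sqrt{r!}.$$

*Proof.* Consider a single composition with a block of size $b$, and put $\beta=\sqrt b+C\sqrt p$. Apply (G3) to the set of vectors $\Re(e^{i\theta}T[\cdot,u_2,u_3,\dots])$ with unit vectors $u_l$. It has radius $\|T\|_{op}$ and $\omega\le\|T\|_F$. Together with (G2), this gives
$$\big\|\|T'\|_F\big\|_{2p}\le\beta\|T\|_F,\qquad\big\|\|T'\|_{op}\big\|_{2p}\le\beta\|T\|_{op}+\|T\|_F.$$
Thus each of the two norms in part 1 grows by a factor of at most $\sqrt b+2/\kappa$. The blocks are independent, so the factors multiply, and
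$$\prod_{l\le r}\big(\sqrt{|B_l|}+2/\kappa\big)\le\big(\sqrt{n/r}+2/\kappa\big)^r\le e^4(n/r)^{r/2}.$$

For part 2, assign each element of $J$ independently and uniformly to one of $B_1,\dots,B_r$. Then $r!\sum_S|M(S)|^2=r^r\,\mathbb E_B\|M'\|_F^2$. Apply part 1 and Minkowski's inequality. ∎

The next lemma converts a vector in $\mathbb R^N$ into one in $\mathbb R^d$, simultaneously for all degrees up to $L$. For a single quadratic form it is close to the eigenvalue sketch of [18].

**Lemma 5.** *Let $M_r$, $1\le r\le L$, be symmetric $r$-linear forms. There is a random variable $\Delta$ with $\|\Delta\|_p\lesssim N^{-1/2}$ and the following property. For every $t\in\mathbb R^N$ there is $x\in\mathbb R^d$ with $|x|\le|t|$ and*
$$\Big|r!\,N^{-r/2}\sum_{|S|=r}M_r(S)\prod_{a\in S}t_a-M_r[x^{\otimes r}]\Big|\le\Delta\|M_r\|_F|t|^r\qquad\text{for all }r\le L.$$

*Proof.* We may assume $|t|=1$ and $\|M_r\|_F\in\{0,1\}$. Define a symmetric matrix $A$ by $|Au|^2=\sum_r\|M_r[u,\cdot]\|_F^2$, so that $\|A\|_F^2\le L$. Put
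$$\Delta_0:=\sup_{|u|\le1}\big(|G^\intercal Au|/\sqrt N-|Au|\big),\qquad\Theta:=\sqrt L+L\max_a|AG_a|.$$
By (G2) and (G3), $\|\Delta_0\|_{2p}\lesssim N^{-1/2}$ and $\|\Theta\|_{2p}\lesssim1$. The ellipsoid $\{Ax:|x|\le1\}$ has support function $|Au|$. Hence we can choose $x$ with
$$|x|\le1,\qquad|A(Gt/\sqrt N-x)|\le\Delta_0.\tag{10}$$

Fix $r$ and, for $0\le j\le r$, let
$$Q_j:=N^{-j/2}\sum_{a_1,\dots,a_j\text{ distinct}}t_{a_1}\cdots t_{a_j}\,M_r[G_{a_1},\dots,G_{a_j},x,\dots,x].$$
We have to bound $|Q_r-Q_0|$. For $j\ge1$, assign each index independently and uniformly to one of $B_1,\dots,B_j$. Let $t_{B_l}$ be the corresponding subvector of $t$, and put $u_l:=jG_{B_l}t_{B_l}/\sqrt N$. Then
$$Q_j-Q_{j-1}=\mathbb E_B\,M_r[u_1,\dots,u_{j-1},u_j-x,x,\dots,x],\tag{11}$$
and a variance computation gives
$$\mathbb E_B|A(u_j-Gt/\sqrt N)|^2=\frac{j-1}N\sum_at_a^2|AG_a|^2\le\frac{\Theta^2}N.\tag{12}$$

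Fix the blocks and condition on $G_{B_j}$. On $\mathcal H:=\mathbb R^{B_j}\times\mathbb R^d$, define the map $R(t',x'):=jG_{B_j}t'/\sqrt N-x'$ and the Euclidean norm
$$\|\xi\|_{\mathcal H}^2:=|AR\xi|^2+\kappa^2|\xi|^2.$$
Let $T$ be $M_r$ with its $j$th argument composed with $R$. With respect to this norm, $\|T\|_{op}\le1$ and $\kappa\|T\|_F\le\|AR\|_F\le\Theta$.

Compose the first $j-1$ arguments of $T$ with $G_{B_1},\dots,G_{B_{j-1}}$ to obtain $T'$, and put
$$Z_B:=\big((j-1)/N\big)^{(j-1)/2}\|T'\|_{op},$$
with $0^0=1$. This variable does not depend on $t$ or $x$, and Lemma 4 gives $\|Z_B\|_{2p}\lesssim1$. We have $u_j-x=R(t_{B_j},x)$ and, by the inequality of arithmetic and geometric means, $\prod_{l<j}|t_{B_l}|\le(j-1)^{-(j-1)/2}$. So the integrand in (11) has modulus at most $eZ_B(|A(u_j-x)|+2\kappa)$. By (10), (12) and Cauchy–Schwarz,
$$|Q_j-Q_{j-1}|\le e\,(\mathbb E_BZ_B^2)^{1/2}\big(\Delta_0+\Theta/\sqrt N+2\kappa\big).$$
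The right-hand side does not depend on $t$, and its $L_p$ norm is $\lesssim N^{-1/2}$. Let $\Delta$ be its sum over $1\le j\le r\le L$. ∎

### A.4 The local estimate

Call $y\in\mathbb R^N$ *central* if $\sum_j(1-\cos y_j)\le p^3$.

**Lemma 6.** *Let $\|g\|\le1$. There are random variables $Y,Y'\ge0$ with $\|Y\|_2\lesssim N^{-1}$ and $\|Y'\|_p\lesssim N^{-1/2}$ such that $\Re V_g(y)\le\lambda(g)+Y+Y'$ for all central $y$.*

*Proof.* Let $J$ be the support of $v$ and write $v_S:=\prod_{j\in S}v_j$. If $\alpha$ is supported in $J$, then $v^\alpha=v_S$, where $S$ is the set of positions of its odd entries. Otherwise $v^\alpha=0$. Given $J$, the functions $v_S$, $S\subset J$, are orthonormal. We split the sum in (5) into four parts and bound their contributions to $V_g(y)$.

**1. More than $L$ odd entries.** Given $J$,
$$e^{iy^\intercal v}=\sum_{S\subset J}v_S\prod_{j\in S}(i\sin y_j)\prod_{j\in J\setminus S}\cos y_j.$$
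The terms with $|S|>L$ have total squared norm at most $(\sum_j\sin^2y_j)^L/L!\le(2ep^3/L)^L\le N^{-2}$. So this part contributes at most $N^{-1}(\mathbb E_v|g(Gv/\sqrt k)|^2)^{1/2}$, which we include in $Y$.

**2. At most $L$ odd entries, and either an entry $\ge3$ or two entries equal to $2$.** By Cauchy–Schwarz, this part contributes at most $(\mathbb E_v|\sum_\alpha v^\alpha g_\alpha|^2)^{1/2}$, where the sum runs over such $\alpha$. By (6), the second moment of this bound is at most $\sup_r\pi_r$. Here $\pi_r$ is the probability that $r$ balls thrown into $k$ boxes have an occupancy vector of this type.

As the balls are thrown, the number of boxes with odd occupancy moves by $\pm1$. From level $n$ it moves down with probability $n/k$. If there is only one downward step, then an outcome of our type has $r\le L+2$ and a box with three balls. This has probability at most $(L+2)^3/k^2$.

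If there are at least two downward steps and the walk ends at a level of at most $L$, then at least two of its last $\min(r,L+4)$ steps go down. They start from levels of at most $2L+4$, so this has probability at most $(L+4)^2(2L+4)^2/k^2$. Hence $\pi_r\lesssim N^{-2}$, and we include this part in $Y$.

**3. One entry equal to $2$, at most $L$ entries equal to $1$, and all others zero.** This part contributes at most
$$\mathbb E_J\sum_{r\le L}\frac{k^{-r/2-1}}2\Big(\sum_{S\subset J,\,|S|=r}\Big|\sum_{a\in J\setminus S}M^a(S)\Big|^2\Big)^{1/2},\qquad M^a:=M_{r+2}[\,\cdot\,,H_2(G_a)].$$
Let $I$ contain each element of $J$ independently with probability $1/L$, and put $M^I:=\sum_{a\in I}M^a$. Then
$$\sum_{a\in J\setminus S}M^a(S)=L(1-1/L)^{-r}\,\mathbb E_I\big[\mathbf 1_{\{S\cap I=\emptyset\}}M^I(S)\big].$$
For fixed $I$, the form $M^I$ is independent of $G_{J\setminus I}$, and (G1) gives $\big\|\|M^I\|_F\big\|_{2p}\le2p\sqrt{2k}\,\|M_{r+2}\|_F$. By Minkowski's inequality and part 2 of Lemma 4, the $r$th term has $L_p$ norm $\lesssim k^{-1/2}\|M_{r+2}\|_F/\sqrt{r!}\lesssim N^{-1/2}$. We include this part in $Y'$.

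**4. At most $L$ entries equal to $1$, and all others zero.** This part contributes
$$\sum_{|S|\le L}k^{-|S|/2}M_{|S|}(S)\,w_k(S),\tag{13}$$
where $w_n(S):=\mathbb E[v_Se^{iy^\intercal v}]$ for $v$ uniform on $\mathcal V_n$.

We first pass to independent coordinates. Put $\|w\|_*^2:=\sum_{|S|\le L}4^{|S|}|w(S)|^2$. Let $v$ be uniform on $\mathcal V_n$ with $|n-k|\le k/L$. The $v_S$ are orthogonal, and $\mathbb Ev_S^2\le(n/N)^{|S|}\le e\,4^{-|S|}$ for $|S|\le L$. By Bessel's inequality, every function $F$ satisfies
$$\sum_{|S|\le L}4^{|S|}\big|\mathbb E[v_SF(v)]\big|^2\le e\,\mathbb E|F(v)|^2.\tag{14}$$

Obtain $v^+\in\mathcal V_{n+1}$ by giving a uniformly chosen zero coordinate of $v$ a random sign. Then $\mathbb E[v_S\mid v^+]=(1-|S|/(n+1))\,v_S^+$. Computing $\mathbb E[v_Se^{iy^\intercal v^+}]$ in two ways gives
$$\Big(1-\frac{|S|}{n+1}\Big)w_{n+1}(S)=\mathbb E\big[v_Se^{iy^\intercal v}\beta(v)\big],$$
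where $\beta(v)$ is the average of $\cos y_j$ over the zero coordinates of $v$. Since $y$ is central, $|1-\beta|\le p^3/(N-n)$. So (14) gives $\|w_{n+1}-w_n\|_*\lesssim1/N$ when $n$ and $n+1$ are in the stated range.

Let $w$ be the average of $w_n$ over $n\sim\mathrm{Bin}(N,1/4)$. We have $\mathbb E|n-k|\le\sqrt N$ and $\mathbb P(|n-k|>k/L)\le2e^{-N/(8L^2)}$, and $\|w_n\|_*\le2^L$ for all $n$. Thus $\|w-w_k\|_*\lesssim N^{-1/2}$. Replacing $w_k$ by $w$ changes (13) by at most
$$\|w-w_k\|_*\Big(\sum_{|S|\le L}N^{-|S|}|M_{|S|}(S)|^2\Big)^{1/2}.$$
By Lemma 4, this error can be included in $Y'$.

Under the binomial mixture, the coordinates of $v$ are independent. Hence $w(S)=\theta\prod_{j\in S}(it_j/2)$, where
$$\theta:=\prod_j\frac{3+\cos y_j}4,\qquad t_j:=\frac{2\sin y_j}{3+\cos y_j}.$$
With $u=1-\cos y_j$ we have $t_j^2/2=2u(2-u)/(4-u)^2\le u/4$. This gives
$$0\le\theta\le e^{-|t|^2/2},\qquad|t|^2\le p^3.\tag{15}$$
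Since $k=N/4$, the modified sum (13) equals
$$\theta\sum_{r\le L}i^rN^{-r/2}\sum_{|S|=r}M_r(S)\prod_{j\in S}t_j.$$

Choose $x$ according to Lemma 5. By (4), (15) and Cauchy–Schwarz,
$$\theta\sum_{r\ge0}\frac{\|M_r\|_F|t|^r}{r!}\le1,\qquad\theta\sum_{r>L}\frac{\|M_r\|_F|t|^r}{r!}\le\Big(\frac{|t|^{2L}}{L!}\Big)^{1/2}\le\frac1N.$$
So the modified sum is within $\Delta+1/N$ of $\theta e^{|x|^2/2}\hat g(x)$. Because $|x|\le|t|$, the factor $\theta e^{|x|^2/2}$ lies in $[0,1]$. The real part of the sum is therefore at most $\lambda(g)+\Delta+1/N$, and we include $\Delta+1/N$ in $Y'$. ∎

### A.5 Proof of Lemma 1

Call $y$ *remote* if neither $y$ nor $y+\pi\mathbf 1$ is central, that is, if $N-|\sum_j\cos y_j|>p^3$. We claim that every polynomial $q$ of degree at most $p^2$ with $\|q\|\le1$ satisfies
$$\mathbb E\sup_{y\text{ remote}}|V_q(y)|\le N^{-2}.\tag{16}$$

Let $v'$ have independent coordinates, equal to $0$ with probability $3/4$ and to $\pm1$ with probability $1/8$ each. Then $v$ has the law of $v'$ given $|v'|^2=k$, and this event has probability at least $1/(N+1)$. Write its indicator as $\frac1{2\pi}\int_0^{2\pi}e^{i\varphi(|v'|^2-k)}\,\mathrm d\varphi$ and note that
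$$\big|\tfrac34+\tfrac14e^{i\varphi}\cos y_j\big|^2\le1-\tfrac38(1-\cos\varphi\cos y_j).$$
Applying this to the coordinates outside the support of $\alpha$ gives, for remote $y$ and $|\alpha|\le p^2$,
$$\big|\mathbb E[v^\alpha e^{iy^\intercal v}]\big|\le(N+1)\exp\big(-\tfrac3{16}(p^3-2p^2)\big).$$
There are at most $(N+1)^{p^2}$ such $\alpha$, and $\mathbb E|q_\alpha|\le1$ by (6). So (16) follows from (5) and the choice of $p$.

Now decompose $g$ greedily, starting with the remainder $g_0=g$. Suppose that, for some $x$, the projection of $g_0^x$ onto the polynomials of degree at most $p^2$ has norm larger than $N^{-1/2}$. Then subtract this projection, multiplied by $e^{-ix^\intercal w}$, from $g_0$. Each step lowers $\|g_0\|^2$ by more than $1/N$. We obtain a deterministic decomposition
$$g=g_0+g_1+\dots+g_n,\qquad n\le N,$$
in which $g_0$ satisfies the hypothesis of Lemma 3. For $a\ge1$ there is a point $x_a$ such that $g_a^{x_a}$ is a polynomial of degree at most $p^2$ and norm at most one.

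Let $Y_a,Y_a'$ be the variables of Lemma 6 for $g^{x_a}$, and let $y\in\mathbb R^N$. If $y-G^\intercal x_a/\sqrt k$ is not remote for some $a$, then (7) gives
$$\Re V_g(y)\le\lambda(g)+\max_aY_a+\max_aY_a'.$$
Here $\mathbb E\max_aY_a\le\sqrt N\max_a\|Y_a\|_2$ and $\mathbb E\max_aY_a'\le N^{1/p}\max_a\|Y_a'\|_p$, and both bounds are $\lesssim N^{-1/2}$. Otherwise, again by (7),
$$|V_g(y)|\le\sup_{y'}|V_{g_0}(y')|+\sum_{a=1}^n\ \sup_{y'\text{ remote}}\big|V_{g_a^{x_a}}(y')\big|.$$
By Lemma 3 and (16), the right-hand side has expectation $\lesssim N^{-1/2}$. Since $\lambda(g)\ge0$, the lemma follows. ∎

## B Proof of Theorem 4.1

We combine the truncated second moment method for spiked Gaussian matrices [13] with moment matching [12]. Put
$$\tau:=e\sqrt m\log m,\quad s:=2^{-8}(e\tau)^{-1/2},\quad K:=\lceil s^{-3/2}\rceil,\quad j:=\lfloor\tfrac14\log_2(1/s)\rfloor,\quad\beta:=(8e\log m)^{-1}.$$
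For $\xi\sim\mathrm{Bin}(j,1/2)$, let $\nu_1$ and $\nu_0$ be the laws of $s\xi/j$ given that $j-\xi$ is even and odd, respectively. Their moments of order less than $j$ agree. The measure $\nu_0$ is supported in $[0,s(1-1/j)]$, whereas $\nu_1(\{s\})=2^{1-j}\ge2s^{1/4}$.

Under prior $b\in\{0,1\}$, take independent $s_1,\dots,s_K\sim\nu_b$, vectors $u_a,\tilde u_a\sim\gamma$ and a standard Gaussian $d\times d$ matrix $Z$. Define
$$X:=Z+\sum_{a\le K}s_au_a\tilde u_a^\intercal,\qquad A:=\frac{X+X^\intercal}{2d},\qquad q(w):=w^\intercal Aw-\operatorname{tr}A.$$
Let $F:=e^{-1}-\beta q$, and let $f$ be $F$ truncated to $[-1,1]$.

**1. The priors are indistinguishable.** Condition on the evaluation points $w_l$. The observations are a function of $\Pi X$, where $\Pi$ is the orthogonal projection onto the span of the matrices $w_lw_l^\intercal-I_d$. Change the law of one $s_a$ at a time. The total variation distance of the observations is then at most $K$ times that between the laws of $\Pi Z+\sigma B$ for $\sigma\sim\nu_0$ and $\sigma\sim\nu_1$, where $B:=\Pi(u_1\tilde u_1^\intercal)$.

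We have $\mathbb E\|B\|_F^2\le m$, so (G1) gives $\mathbb P(\|B\|_F>\tau)\le1/m$. Restrict both laws to the event $\|B\|_F\le\tau$, and let $\chi$ be the difference of their densities with respect to the law of $\Pi Z$. With an independent copy $B'$ of $B$,
$$\mathbb E\,\chi(\Pi Z)^2=\sum_{l\ge j}\frac1{l!}\Big(\int\sigma^l\,\mathrm d(\nu_1-\nu_0)\Big)^2\,\mathbb E\big[\mathbf 1_{\{\|B\|_F,\|B'\|_F\le\tau\}}\langle B,B'\rangle^l\big].$$
Given $B$, the variable $\langle B,B'\rangle$ is a Gaussian polynomial of degree two with second moment $\|B\|_F^2$. By (G1), the sum is at most $\sum_{l\ge j}(es^2\tau)^l\le Cs^4$. So the total variation distance of the observations is at most $K(Cs^2+1/m)$, which tends to zero uniformly in $d$.

**2. The distances are separated.** Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $A$. Since $\gamma(q)=0$ and $\hat q(x)=-x^\intercal Ax\,e^{-|x|^2/2}$,
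$$\|F-\Phi_P\|^2=\beta^2\|q\|^2+\|e^{-1}-\Phi_P\|^2-2\beta\int x^\intercal Ax\,e^{-|x|^2/2}\,P(\mathrm dx).$$
If $\lambda_1\ge0$, the integrand is at most $2\lambda_1/e$. On the other hand, let $P$ be uniform on the points $\pm\sqrt2\,\theta_a$, where $\theta_1,\dots,\theta_n$ are leading orthonormal eigenvectors. Then $\Phi_P(W)$ has mean $e^{-1}$ and variance at most $1/n$. Hence
$$-4\beta\lambda_1/e\le D(F)^2-\beta^2\|q\|^2\le1/n-4\beta\lambda_n/e.\tag{17}$$

For fixed $m$ and $d\to\infty$, the vectors $u_a/\sqrt d,\tilde u_a/\sqrt d$ become orthonormal and $\|Z\|_{op}/d\to0$ in probability. So the $K$ largest eigenvalues of $A$ converge to the ordered values $s_a/2$, and $\|q\|^2=2\|A\|_F^2\to1+\sum_as_a^2$. This limit has the same mean $\mu\le2$ under both priors, and its standard deviation is $O(s^{5/4})$. Under prior 1, at least $n=\lceil s^{-5/4}\rceil$ of the $s_a$ equal $s$, with probability tending to one as $m\to\infty$.

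Thus, for large $m$ and $d\ge d_0(m)$, the following holds with probability at least $0.9$ under each prior. We have $\|q\|\le2$, and by (17),
$$\begin{aligned}D(F)^2&\ge\beta^2\mu-2\beta s(1-1/j)/e-s^{9/8}&&\text{under prior 0},\\ D(F)^2&\le\beta^2\mu-2\beta s/e+s^{9/8}&&\text{under prior 1}.\end{aligned}$$
The two thresholds are at most $4\beta^2$ and differ by at least $\beta s/(2j)$. Their square roots therefore differ by at least $s/(8j)$.

Finally, $|f-F|\le|2\beta q|^{\log m}$, so (G1) gives $|D(f)-D(F)|\le\|f-F\|\le1/m$ when $\|q\|\le2$. By Step 1, every estimate errs by at least $s/(20j)$ with probability at least $1/4$ under one of the priors. Since $s/j\ge c\,m^{-1/4}(\log m)^{-3/2}$, the theorem follows. ∎

## C Proof of Proposition 4.2

As in Rudin's work on the extension problem [16], we start from a nonnegative polynomial that is not a sum of squares. Take the Motzkin polynomial $M(x)=x_1^4x_2^2+x_1^2x_2^4-3x_1^2x_2^2+1$. It lies outside the closed cone of sums of squares of cubics [14].

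Separate $M$ from this cone by a linear functional, and add a small multiple of Lebesgue measure on the unit disc $\mathbb D$. Representing the result by point evaluations gives a finitely supported signed measure $\sigma$ on $\mathbb D$ with
$$\int M\,\mathrm d\sigma<0,\qquad\int|q|^2\,\mathrm d\sigma\ge c\sup_{\mathbb D}|q|^2$$
for all complex polynomials $q$ of degree at most three.

Let $\nu$ have density $(1+x_1^2)^{-4}(1+x_2^2)^{-4}$, and let $u$ be a finite exponential sum with frequencies in $[-1,1]^2$. The function $u(x)\prod_a(\sin x_a/x_a)^4$ has spectrum in $[-5,5]^2$, and its Lebesgue $L_2$ norm is at most $C\|u\|_{L_2(\nu)}$. By Fourier inversion, the derivatives of $u$ of order at most four are bounded on $\mathbb D$ by $C\|u\|_{L_2(\nu)}$.

So for $0<r\le1$, the function $u(rx)$ is within $Cr^4\|u\|_{L_2(\nu)}$ of a cubic on $\mathbb D$. Completing the square gives
$$\int|u(rx)|^2\,\sigma(\mathrm dx)\ge-C_1r^8\|u\|_{L_2(\nu)}^2.$$
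Let $\mu$ be the sum of $C_1r^8\nu$ and the image of $\sigma$ under $x\mapsto rx$. Then $\int|u|^2\,\mathrm d\mu\ge0$ for all such $u$, while $\int M(x/r)\,\mu(\mathrm dx)=\int M\,\mathrm d\sigma+O(r^2)$. Fix $r$ so small that this integral is negative, and normalize $\mu$ to total mass one.

Put $B:=2\sqrt{\log n}$ and define
$$F(w):=\int e^{iw^\intercal x/B}\,\mu(\mathrm dx),\qquad f:=F/\max(1,|F|).$$
All Bochner matrices of $F$ at points of $[-B,B]^2$ are positive semidefinite. In particular $f=F$ on $[-2B,2B]^2$, and so $\|f-F\|\le Ce^{-B^2}$. All $U_a$ lie in $[-B,B]^2$ with probability at least $1-4ne^{-B^2}\ge1-1/n$, which proves the claim about the matrix.

By (4), there is a polynomial $h$ with $\hat h(x)=M(Bx/r)e^{-|x|^2/2}$ and $\|h\|\le CB^6$. Then $\gamma(h\Phi_P)\ge0$ for every $P$, whereas
$$\gamma(hF)=\int M(x/r)e^{-|x|^2/(2B^2)}\,\mu(\mathrm dx)\le-c$$
for large $n$. Hence $D(f)\ge cB^{-6}-Ce^{-B^2}\ge c(\log n)^{-3}$. ∎
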